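# CONVEX RESOURCE ALLOCATION ON BULL-FREE PRECEDENCE GRAPHS: FINITE DUALITY, CLOSED FORMS, AND RADICALS

Claude

*Autonomous unpublished manuscript*

A budget is to be divided among the jobs of a project so as to finish as early as possible. The jobs are ordered by a directed acyclic graph, and the duration of each is proportional to the power $-1/k$ of its share. Monma, Schrijver, Todd and Wei proved a strong duality theorem for this convex program, and solved it in closed form on series-parallel graphs.

We sharpen their duality theorem to a finite min-max relation whenever the precedence order is bull-free, that is, omits one particular order on five elements. For all positive work loads, a single series-parallel tree then gives both the primal and the dual optimal solution in closed form. No larger class is possible. If the order contains a bull, the relation fails for some work loads and, for each rational $k$, there are integer work loads whose optimal value cannot be expressed by radicals. The main tool is a decomposition theorem for covers of a bull-free graph by cliques and anticliques that meet one another. The results extend to perfect graphs. Whether the tree can be found in polynomial time is left open.

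**1. Introduction.** The $n$ jobs of a project are the vertices of a directed acyclic graph $G=(V,E)$, and no job may begin until its predecessors have finished. Job $i$ carries a work load $w_i>0$, and lasts $(w_i/r_i)^{1/k}$ if it receives $r_i$ units of a nonreusable resource. The exponent $k>0$ is fixed. The aim is to divide a given budget so that the project ends as early as possible. The same model arises in scheduling processors of variable speed [ABDR].

The *comparability graph* of $G$ joins two vertices when a directed path leads from one to the other. Its cliques are the *chains* of $G$, and its anticliques (stable sets) are the *antichains*. Write $\mathbf C$ and $\mathbf A$ for these two families, and put

$$\ell(\mathbf x)=\max_{C\in\mathbf C}\sum_{i\in C}x_i,\qquad \alpha(\mathbf y)=\max_{A\in\mathbf A}\sum_{i\in A}y_i .$$

Monma, Schrijver, Todd and Wei [MSTW] rescale the allocation problem to

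$$(P)\qquad \min\ f(\mathbf x)\equiv\sum_{i\in V}w_ix_i^{-k}\quad\text{s.t.}\quad \ell(\mathbf x)\le 1,\quad \mathbf x>\mathbf 0,$$

where $x_i$ is the normalized duration of job $i$. They pair it with

$$(D)\qquad \max_{\mathbf y\ge \mathbf 0}\ g(\mathbf y)\equiv\sum_{i\in V}(k+1)\Big(\frac{w_i}{k^k}\Big)^{1/(k+1)}y_i^{k/(k+1)}-\alpha(\mathbf y).$$

Their main result is the following.

THEOREM 1 (Strong Duality Theorem [MSTW]). *Problems $(P)$ and $(D)$ have unique optimal solutions $\mathbf x^*$ and $\mathbf y^*$. These satisfy $f(\mathbf x^*)=g(\mathbf y^*)$ and $y_i^*=kw_i(x_i^*)^{-k-1}$.*

We denote the common value by $\varphi_G(\mathbf w)$. Theorem 1 matches two continuous problems without saying what their solutions are. Explicit solutions are obtained in [MSTW] for series-parallel graphs, and for weighted graphs satisfying a LYM condition. Later work on speed scaling [ABDR, SFMT] again gives formulas for series-parallel graphs and treats general graphs numerically. For the logarithmic objective that defines graph entropy, Körner and Marton [KM] solved the bipartite case. We know of no earlier description of all the graphs on which a closed form exists.

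The description turns out to involve a single obstruction. The *bull* is the graph on $\{1,\dots,5\}$ with edges $12,13,23,14,35$: a triangle with pendant edges at two of its vertices. It is the comparability graph of

$$1\to2\to3,\qquad 1\to4,\qquad 5\to3 .$$

An undirected graph is *bull-free* if no induced subgraph is a bull, and $G$ is bull-free if its comparability graph is. Series-parallel graphs are bull-free. So is every graph without a three-element chain, and every graph without a three-element antichain. Thus there are at least $2^{\lfloor n^2/4\rfloor}$ bull-free orders on $V$, compared with $2^{O(n\log n)}$ series-parallel ones. The bull is the order on the arcs of the Wheatstone bridge, Duffin's obstruction to series-parallel networks [Du]. His theorem does not yield ours, since a bull-free order need not be series-parallel.

In §2, we state the main theorem, which replaces both sides of Theorem 1 by optimization over one finite set of trees. In §3, we prove it for bull-free graphs. The passage from an optimal pair to mutually intersecting cliques and anticliques is borrowed from the theory of graph entropy [KM, CKLMS]; the new step is to decompose such families.

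In §4, we show that a bull destroys the finite relation and, for rational $k$, solvability by radicals. Galois theory was used earlier by Bunde [Bu] for a different speed scaling problem, and by Abrams and Kenyon [AK] for the logarithmic objective on networks. In §5, we comment on the decision problem, and in §6, we extend the results to perfect graphs and graph entropy.

**2. Finite duality.** By a *tree* $T$ we mean a rooted binary tree whose leaves are the elements of $V$ and whose internal nodes are labelled *series* or *parallel*. No compatibility with $G$ is required. Following the equivalent load method of [MSTW, §5.1], give leaf $i$ the load $W(i)=w_i$, and give a node $t$ with children $s,s'$ the load

$$W(t)=\begin{cases}W(s)+W(s')&\text{if $t$ is parallel,}\\[2pt] \big(W(s)^{1/(k+1)}+W(s')^{1/(k+1)}\big)^{k+1}&\text{if $t$ is series.}\end{cases}$$

Let $W_T$ be the load of the root. Taking products over the parent-child pairs $(t,s)$ on the path from the root to $i$, define

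$$x_i^T=\prod_{t\ \rm series}\Big(\frac{W(s)}{W(t)}\Big)^{1/(k+1)},\qquad y_i^T=\prod_{t\ \rm parallel}\frac{W(s)}{W(t)} .$$

The load ratios telescope along a path, and the two factors below any node add up to one. Therefore

$$(2.1)\qquad w_i=W_T\,(x_i^T)^{k+1}y_i^T\quad\text{for all }i,\qquad \sum_{i\in V}x_i^Ty_i^T=1 .$$

Evaluate $f$ at the feasible point $\mathbf x^T/\ell(\mathbf x^T)$, and $g$ at $kW_T\,\alpha(\mathbf y^T)^{-k-1}\mathbf y^T$. By (2.1) and Theorem 1, every tree satisfies

$$(2.2)\qquad W_T\,\alpha(\mathbf y^T)^{-k}\ \le\ \varphi_G(\mathbf w)\ \le\ W_T\,\ell(\mathbf x^T)^k .$$

A number is *expressible by radicals* if it can be obtained from the rationals by field operations and extraction of roots, complex roots being allowed.

THEOREM 2 (Finite Duality Theorem). *Let $G$ be a directed acyclic graph and fix $k>0$. The following conditions are equivalent.*

1. *$G$ is bull-free.*
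2. *For every $\mathbf w>\mathbf 0$ there is a tree $T$ such that*
$$\mathbf x^*=\mathbf x^T,\qquad \mathbf y^*=kW_T\,\mathbf y^T,\qquad f(\mathbf x^*)=g(\mathbf y^*)=W_T .$$
3. *For every $\mathbf w>\mathbf 0$,*
$$\min_T\ W_T\,\ell(\mathbf x^T)^k=\max_T\ W_T\,\alpha(\mathbf y^T)^{-k}.$$

*If $k$ is rational, they are also equivalent to:*

4. *For every positive integer vector $\mathbf w$, the value $\varphi_G(\mathbf w)$ is expressible by radicals.*

The tree depends on the work loads. Take, for example, the graph with edges $1\to3$, $2\to3$, $2\to4$, which is not series-parallel. Writing $\to$ for series and $\parallel$ for parallel, an optimal tree is $(1\to3)\parallel(2\to4)$ if $w_1w_4\ge w_2w_3$, and $(1\parallel2)\to(3\parallel4)$ otherwise. The first tree omits a precedence of $G$, and the second adds one.

Two implications are immediate. For the tree in (2), feasibility gives $\ell(\mathbf x^T)\le1$, while

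$$W_T=g(kW_T\mathbf y^T)=(k+1)W_T-kW_T\,\alpha(\mathbf y^T)$$

gives $\alpha(\mathbf y^T)=1$. Together with (2.2), this proves (2) $\Rightarrow$ (3). The formula for $W_T$ proves (2) $\Rightarrow$ (4). We prove (1) $\Rightarrow$ (2) in §3, and (3) $\Rightarrow$ (1) and (4) $\Rightarrow$ (1) in §4.

We first extract the combinatorial content of Theorem 1. Let $\chi^S$ be the incidence vector of a set $S$. Call a pair of positive vectors $(\mathbf x,\mathbf y)$ *balanced* in an undirected graph if $\sum_i x_iy_i=1$ and

$$\mathbf x=\sum_A\nu_A\chi^A,\qquad \mathbf y=\sum_C\mu_C\chi^C$$

for probability distributions $\nu$ on its anticliques and $\mu$ on its cliques. We have $\sum_i x_iy_i=\sum_{C,A}\mu_C\nu_A|C\cap A|$ and $|C\cap A|\le1$. So the condition $\sum_i x_iy_i=1$ says exactly that every clique in the support of $\mu$ meets every anticlique in the support of $\nu$.

LEMMA 3. *Define $(P)$ and $(D)$ by the cliques and anticliques of any undirected graph, and suppose that they have the same optimal value $F$. Let $\mathbf x$ be optimal for $(P)$, and put $y_i=w_ix_i^{-k-1}/F$. Then $(\mathbf x,\mathbf y)$ is balanced, and $kF\mathbf y$ is optimal for $(D)$.*

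PROOF. Clearly $\sum_i x_iy_i=1$. The Karush–Kuhn–Tucker conditions for $(P)$ give $\mathbf y=\sum_C\mu_C\chi^C$, where $\mu\ge0$ is supported on cliques with $\sum_{i\in C}x_i=1$. Taking the inner product with $\mathbf x$ shows that $\sum_C\mu_C=1$. In particular $\alpha(\mathbf y)\le1$, and hence

$$g(kF\mathbf y)=(k+1)F-kF\alpha(\mathbf y)\ge F .$$

So the positive vector $kF\mathbf y$ is optimal for $(D)$. At this point the smooth concave part of $g$ has gradient $\mathbf x$. Optimality makes $\mathbf x$ a subgradient of $\alpha$, and every such subgradient is a convex combination of vectors $\chi^A$. ■

**3. Bull-free graphs.** Throughout this section, $H$ is a bull-free undirected graph on $V$. If a clique $C$ meets an anticlique $A$, we write $C[A]$ for their unique common vertex.

LEMMA 4 (Exchange Lemma). *Let $\mathcal A$ be a family of anticliques with union $V$, and let $\mathcal C$ consist of all cliques that meet every member of $\mathcal A$. For any $C,C_1,C_2\in\mathcal C$ there is a $D\in\mathcal C$ with*

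$$C\cap(C_1\cup C_2)\ \subseteq\ D\ \subseteq\ C_1\cup C_2 .$$

PROOF. Put $K=C_1\cup C_2$. Among the members of $\mathcal C$ containing $C\cap K$, choose $D$ with the fewest vertices outside $K$, and suppose that $D\not\subseteq K$. The set

$$(D\cap K)\ \cup\ \{C_1[A]: A\in\mathcal A,\ D[A]\notin K\}$$

contains $C\cap K$, lies in $K$, and meets every member of $\mathcal A$. By the choice of $D$, it is not a clique. Hence there are an $A\in\mathcal A$ with $q=D[A]\notin K$ and a vertex $a\in D\cap K$ that is distinct from and nonadjacent to $e=C_1[A]$.

It follows that $a\notin C_1$, so $a\in D\cap C_2$ and $e\notin D\cup C_2$. Put $r=C_2[A]$. Then $e,q,r$ are three distinct vertices of $A$.

Let $N$ be the graph of nonadjacent pairs in $D\cup C_2$. Each of its edges joins $D\setminus C_2$ to $C_2\setminus D$. Let $Z$ be the vertex set of the component of $N$ containing the edge $qr$. Then $Z$ misses $D\cap C_2$, and $a$ is adjacent in $H$ to all of $Z$.

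We claim that $e$ has no neighbor in $Z$. It is adjacent to neither $q$ nor $r$. Suppose that $z_0z_1$ and $z_1z_2$ are distinct edges of $N$ in $Z$, and that $e$ is adjacent to neither $z_0$ nor $z_1$. The vertices $z_0,z_2$ lie on the same side of $N$, so $\{a,z_0,z_2\}$ is a triangle of $H$. If $e$ were adjacent to $z_2$, this triangle and the pendant edges $az_1$ and $z_2e$ would form an induced bull. So $e$ is not adjacent to $z_2$, and the claim follows by connectivity.

Since $e\in C_1\setminus Z$, the claim shows that $Z$ misses $C_1$. Now put

$$D'=(D\setminus Z)\cup(C_2\cap Z).$$

This is a clique, because no edge of $N$ leaves $Z$. It meets every $B\in\mathcal A$: if $D[B]\in Z$, then $C_2[B]$ is joined to $D[B]$ in $N$, and so belongs to $Z$. It contains $D\cap K$, because $Z$ misses both $C_1$ and $D\cap C_2$. Finally, it omits $q$ and has no new vertex outside $K$. This contradicts the choice of $D$. ■

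Graphs having two covers as in the next theorem are called *normal*; see [BGM]. When the covers also include every edge and every nonedge, the theorem comes down to the familiar observation that an induced four-vertex path would extend to a bull. Here only the vertices need be covered.

THEOREM 5 (Splitting Theorem). *Let $H$ be bull-free with at least two vertices. Let $\mathcal C$ be a family of cliques and $\mathcal A$ a family of anticliques, each with union $V$, such that every member of $\mathcal C$ meets every member of $\mathcal A$. Then $V$ can be partitioned into two nonempty parts so that either each member of $\mathcal C$ lies within a part, or each member of $\mathcal A$ does.*

PROOF. We may enlarge $\mathcal C$ to the family of all cliques meeting every member of $\mathcal A$, so that Lemma 4 applies. Fix $A\in\mathcal A$ for the moment, and for $u\in V$ put

$$F(u)=\{C[A]:u\in C\in\mathcal C\}.$$

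For $B\in\mathcal A$, call a set $U\subseteq A$ *$B$-closed* if every $F(u)$ with $u\in B$ either lies in $U$ or misses $U$. The minimal nonempty $B$-closed sets partition $A$. We call them *$B$-blocks*.

*Claim 1. If a $B$-block $U$ meets a $B'$-block $U'$, then one contains the other.*

Suppose that $U\not\subseteq U'$. Then $U\cap U'$ is not $B$-closed. So for some $u\in B$, the set $F(u)\subseteq U$ meets $U'$ and also contains a vertex $c\notin U'$. Choose $C_1\in\mathcal C$ containing $u$ and $c$, and put $z=C_1[B']$. Since $c\in F(z)$, the set $F(z)$ misses $U'$.

Let $v\in B'$ be such that $F(v)$ contains a vertex $b\in F(u)\cap U'$. Then $F(v)\subseteq U'$. Choose $C\in\mathcal C$ containing $u,b$ and $C_2\in\mathcal C$ containing $v,b$. Lemma 4 gives a $D\in\mathcal C$ containing $u$ and $b$ with $D[B']\in\{z,v\}$. As $b\notin F(z)$, we have $D[B']=v$.

Now take any $b'\in F(v)$, and choose $C_3\in\mathcal C$ containing $v,b'$. Lemma 4, applied to $D,C_1,C_3$, gives a $D'\in\mathcal C$ containing $u$ and $v$ with $D'[A]\in\{c,b'\}$. As $c\notin F(v)$, we have $D'[A]=b'$, whence $b'\in F(u)$.

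Thus $F(v)\subseteq F(u)\cap U'$ for every such $v$, which means that $F(u)\cap U'$ is $B'$-closed. By minimality, $U'\subseteq F(u)\subseteq U$. This proves Claim 1.

Say that a subfamily $\mathcal S\subseteq\mathcal A$ *separates* if $\mathcal C$ can be colored red and blue, with both colors used, so that cliques sharing a vertex of $\bigcup\mathcal S$ have the same color.

*Claim 2. If $A\in\mathcal S$, and $\{A,B\}$ separates for every $B\in\mathcal S$, then $\mathcal S$ separates.*

Given a coloring for $\{A,B\}$, the set $\{C[A]:C\text{ red}\}$ is a nonempty proper $B$-closed subset of $A$. So no $B$-block with $B\in\mathcal S$ equals $A$. Choose an inclusionwise maximal set $U$ among all these blocks. By Claim 1, it contains every one of them that it meets. Hence $U$ is $B$-closed for every $B\in\mathcal S$.

Color $C$ red exactly when $C[A]\in U$. Cliques sharing a vertex of $\bigcup\mathcal S$ then have the same color, and both colors occur because $\mathcal C$ covers $A$. This proves Claim 2.

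Suppose now that $\mathcal A$ admits no partition of the required kind. Then any two of its members are linked by a sequence of members in which consecutive ones intersect. Also, no member is a singleton $\{v\}$. Otherwise $v$ would lie in every member of $\mathcal C$, hence be adjacent to all other vertices, and $(\{v\},V\setminus\{v\})$ would be such a partition.

If $A,B\in\mathcal A$ share a vertex $v$, then $\{A,B\}$ separates. Indeed, color red the cliques containing $v$. They contain no other vertex of $A\cup B$, and a clique through another vertex of $A$ is blue. By Claim 2, the relation "$\{A,B\}$ separates" is transitive. It therefore holds for all pairs, and Claim 2 shows that $\mathcal A$ itself separates. The union of the red cliques and the union of the blue cliques form the required partition for $\mathcal C$. ■

The definitions of $W_T$, $\mathbf x^T$ and $\mathbf y^T$ also make sense for $k=0$. We allow this value in the next lemma for use in §6.

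LEMMA 6. *Let $(\mathbf x,\mathbf y)$ be balanced in a bull-free graph. Suppose that $k\ge0$, $W>0$, and $w_i=Wx_i^{k+1}y_i$ for all $i$. Then $(\mathbf x,\mathbf y,W)=(\mathbf x^T,\mathbf y^T,W_T)$ for some tree $T$.*

PROOF. We use induction on $|V|$. For one vertex, $x_i=y_i=1$ and $W=w_i$. Otherwise apply Theorem 5 to the supports of $\mu$ and $\nu$, obtaining a partition $(V_1,V_2)$.

Suppose first that each clique in the support of $\mu$ lies within a part. Let $\theta_j>0$ be the total probability of those in $V_j$, so that $\theta_1+\theta_2=1$. Condition $\mu$ on lying in $V_j$, and intersect the anticliques with $V_j$. This shows that the restriction of $(\mathbf x,\mathbf y/\theta_j)$ to $V_j$ is balanced. It satisfies the hypothesis with the constant $\theta_jW$, and so comes from a tree $T_j$ of load $\theta_jW$. Joining $T_1$ and $T_2$ by a parallel node gives $T$.

In the other case, let $\theta_j$ be the $\nu$-probability of the anticliques in $V_j$. In the same way, the restriction of $(\mathbf x/\theta_j,\mathbf y)$ to $V_j$ is balanced, and comes from a tree $T_j$ of load $\theta_j^{k+1}W$. Joining $T_1$ and $T_2$ by a series node gives $T$. ■

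Theorem 1 and Lemmas 3 and 6 together prove (1) $\Rightarrow$ (2) in Theorem 2.

**4. Graphs containing a bull.** In this section, vertices $1,\dots,5$ induce a bull in the comparability graph, labelled as in §1. We write $\varphi_0$ for the optimal value of $(P)$ on the bull alone, and put $m=k+1$.

Each of the three maximal cliques of the bull has a vertex belonging to no other, so all three constraints are tight at the optimum. Hence a positive vector is optimal on the bull if and only if

$$(4.1)\qquad\begin{gathered}x_1+x_2+x_3=x_1+x_4=x_3+x_5=1,\\ w_1x_1^{-m}=w_2x_2^{-m}+w_4x_4^{-m},\qquad w_3x_3^{-m}=w_2x_2^{-m}+w_5x_5^{-m}.\end{gathered}$$

Given positive loads $\mathbf w$ on the bull, let $\mathbf w(t)$ extend them by giving every other vertex the load $t>0$.

LEMMA 7. *As $t\downarrow0$, the value $\varphi_G(\mathbf w(t))$ tends to $\varphi_0(\mathbf w)$, and the restriction to the bull of the optimal solution $\mathbf x^*(t)$ tends to the optimal solution $\hat{\mathbf x}$ on the bull.*

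PROOF. The restriction is feasible on the bull, so

$$\varphi_0(\mathbf w)\le\sum_{i=1}^5w_i\,x_i^*(t)^{-k}\le\varphi_G(\mathbf w(t)).$$

Extend $\hat{\mathbf x}$ by zeros. For $0<\epsilon<1$, the vector with components $(1-\epsilon)\hat x_i+\epsilon/n$ is feasible for $G$, and costs at most $(1-\epsilon)^{-k}\varphi_0(\mathbf w)+tn(n/\epsilon)^k$. Letting first $t$ and then $\epsilon$ tend to zero proves the first assertion. Every limit point of the restrictions is then optimal on the bull, and so equals $\hat{\mathbf x}$. ■

4.1. *Failure of the min-max relation.* We prove (3) $\Rightarrow$ (1). Take

$$\hat{\mathbf x}=\tfrac17(1,2,4,6,3),\qquad \hat{\mathbf y}=(3,1,5,2,4),\qquad w_i=\hat x_i^{\,m}\hat y_i .$$

By (4.1), $\hat{\mathbf x}$ is optimal on the bull. If condition (3) holds for $G$, then for each $t>0$ some tree attains the upper bound in (2.2) for the loads $\mathbf w(t)$. By uniqueness, $\mathbf x^*(t)$ is proportional to its vector $\mathbf x^T$. The same tree $T$ occurs along some sequence $t\downarrow0$.

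Delete from $T$ all subtrees having no leaf in the bull, and suppress nodes with one child. Call the result $T'$. The loads of the deleted subtrees tend to zero, so $x_i^T\to x_i^{T'}>0$ for $i=1,\dots,5$. By Lemma 7, $\hat{\mathbf x}$ is proportional to $\mathbf x^{T'}$. By (2.1), $\hat{\mathbf y}$ is proportional to $\mathbf y^{T'}$.

Some two leaves of $T'$ have a common parent. Their components in $\mathbf x^{T'}$ agree if the parent is parallel, and their components in $\mathbf y^{T'}$ agree if it is series. But each of $\hat{\mathbf x}$ and $\hat{\mathbf y}$ has five distinct components, a contradiction. ■

4.2. *Failure of solvability by radicals.* We prove (4) $\Rightarrow$ (1). Let $m=p/q$ in lowest terms. By the Tarski–Seidenberg theorem, the optimal value and optimal solution are semialgebraic functions of the loads, defined over $\mathbb Q$. We use three standard facts.

(i) A semialgebraic function defined over $\mathbb Q$ on a nonempty open subset of $\mathbb R^r$ is, on some ball, analytic and a root of an irreducible polynomial $R\in\mathbb Q[\mathbf a,X]$. If the domain is $(0,\infty)$, the ball can be taken to be an interval $(0,t_0)$. See [BCR, Chapters 2 and 8].

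(ii) (Hilbert's irreducibility theorem [Se, §§3.3–3.5].) For such an $R$, consider the rational points $\mathbf a_0$ at which $R(\mathbf a_0,X)$ is irreducible and has the same Galois group as $R$ has over $\mathbb Q(\mathbf a)$. These points are dense in $\mathbb R^r$. Consequently, if the function in (i) is expressible by radicals at every rational point, then $R$ has a solvable Galois group.

(iii) (Uniform position [ACGH, Chapter III, §1].) If $\Gamma(X,Y)$ is an irreducible complex polynomial of degree $d\ge2$, then $\Gamma(X,(aX-1)/b)$ has Galois group $S_d$ over $\mathbb C(a,b)$.

Assume that condition (4) holds for $G$. By homogeneity, it holds for all positive rational loads.

*Step 1: reduction to the bull.* Fix positive rational loads $\mathbf w$ on the bull. By (i) and (ii), for small $t$ the function $\varphi_G(\mathbf w(t))$ is a root of an irreducible polynomial $R(t,X)$ whose splitting field $L$ over $\mathbb Q(t)$ has a solvable group. The polynomial $R(0,X)$ is nonzero by irreducibility, and it vanishes at $\varphi_0(\mathbf w)$ by Lemma 7.

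Extend the $t$-adic valuation to $L$. The residue field is Galois over $\mathbb Q$. Its group is a quotient of the decomposition group, and is therefore solvable. Up to a unit, $R$ is the product of factors $X-\rho$ for its roots of nonnegative valuation and factors $1-X/\rho$ for its other roots. Reducing this factorization shows that $R(0,X)$ splits in the residue field. So $\varphi_0(\mathbf w)$ is expressible by radicals.

*Step 2: a plane curve.* For $a,b>0$, give the bull the loads

$$\mathbf w=(a,1,a,b,b)\quad\text{if }k\ne1,\qquad \mathbf w=(a,1,3,b,1)\quad\text{if }k=1 .$$

At the optimum put $\sigma=x_1/x_2$ and $\tau=x_3/x_2$. Then $x_4/x_2=\tau+1$ and $x_5/x_2=\sigma+1$. With $\xi=\sigma^{-m}$ and $\eta=(\tau+1)^{-m}$, equation (4.1) gives

$$(4.2)\qquad a\xi-b\eta=1 .$$

We show that $(\xi,\eta)$ lies on an irreducible plane curve $\Gamma$ of degree $d\ge6$ that does not depend on $a,b$. In both cases $\Gamma$ is a birational image of a smooth curve. Its degree is then the number of poles, counted with multiplicity, of a general linear combination of $\xi$ and $\eta$ on the smooth projective curve.

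Suppose that $k\ne1$. Symmetry and uniqueness give $\sigma=\tau$. The numbers $u=\sigma^{1/q}$ and $v=(\sigma+1)^{1/q}$ lie on the smooth irreducible curve $v^q-u^q=1$, and $(\xi,\eta)=(u^{-p},v^{-p})$.

Two points with the same image differ by a substitution $(u,v)\mapsto(\zeta u,\zeta'v)$ with $\zeta^p=\zeta'^p=1$. Such a substitution preserves the curve only if $\zeta^q=\zeta'^q=1$, that is, only if it is the identity. So the map is birational onto its image. Each of $u,v$ has $q$ simple zeros, and they have none in common. Thus $d=2pq$. This is at least $6$, since $p>q$ and $(p,q)\ne(2,1)$.

Suppose that $k=1$. By (4.1), the numbers $u=1/\tau$ and $v=1/(\sigma+1)$ lie on the smooth conic $3u^2-v^2=1$. In the coordinates $\sigma,\tau$, its irreducible equation is

$$\tau^2(\sigma^2+2\sigma+2)-3(\sigma+1)^2=0 .$$

Two points with the same image $(\xi,\eta)$ differ by $\sigma\mapsto-\sigma$, by $\tau\mapsto-2-\tau$, or by both. Each of these substitutions keeps the coefficient of $\sigma^2\tau^2$ and changes that of $\sigma\tau^2$ or of $\sigma^2\tau$. None preserves the curve, so the map is again birational onto its image.

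The function $\xi=v^2/(1-v)^2$ has double poles at the two points with $v=1$. The function $\eta=u^2/(1+u)^2$ has double poles at the two points with $u=-1$. These four points are distinct, and there are no other poles. Thus $d=8$.

*Step 3: the contradiction.* Put $\psi(a,b)=\varphi_0(\mathbf w)$, and work on a disc where $\psi,\xi,\eta$ are analytic. By Step 1, (i) and (ii), the function $\psi$ is expressible by radicals over $\mathbb C(a,b)$. Implicit differentiation places its partial derivatives $\psi_a,\psi_b$ in $\mathbb C(a,b,\psi)$.

Now $\psi$ is a minimum of functions affine in $(a,b)$, so its gradient is that of the function attaining the minimum. In both cases this gives $\psi_a/\psi_b=(x_4/x_1)^k$. Since $\xi/\eta=(x_4/x_1)^m$, we obtain, using (4.2),

$$(\xi/\eta)^{p-q}=(\psi_a/\psi_b)^p,\qquad \xi=\frac1{a-b\,\eta/\xi}.$$

So $\xi$ is expressible by radicals over $\mathbb C(a,b)$. But $\xi$ is a root of $\Gamma(X,(aX-1)/b)$, whose group is $S_d$ by (iii). This group is transitive and, as $d\ge6$, not solvable. The contradiction completes the proof of Theorem 2. ■

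**5. The decision problem.** On a bull-free graph, Theorem 2 supplies an exact certificate of optimality with $O(n\log n)$ bits, whatever the work loads. Given the tree, one computes $W_T$, $\mathbf x^T$ and $\mathbf y^T$ with $O(n)$ arithmetic operations and powers. One then checks that $\ell(\mathbf x^T)\le1$ and $\alpha(\mathbf y^T)\le1$, by finding a longest chain and a heaviest antichain. By (2.2), these two inequalities prove that $\varphi_G(\mathbf w)=W_T$. For $k=1$, the only roots needed are square roots.

This verification uses exact real arithmetic. It does not settle the conjecture of [MSTW] that the optimal value can be compared with a rational number in polynomial time.

The approach suggested there asks for a polynomial bound on algebraic degree when $k=1$ and all loads equal one. An elementary example shows that no such bound exists, even for series-parallel graphs. Put antichains in series whose sizes are the first $r$ primes $p_1,\dots,p_r$. Then $n=O(r^2\log r)$ and the optimal value is $(\sum_j\sqrt{p_j})^2$. Its degree is at least $2^{r-1}$, since $\sum_j\sqrt{p_j}$ has degree $2^r$.

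We leave open whether an optimal tree can be found with polynomially many arithmetic operations, comparisons and root extractions. By §4.2, for rational $k$ no finite number of these operations solves $(P)$ for all integer loads on a graph containing a bull.

**6. Extension to perfect graphs.** Let $H$ now be any undirected graph, and define $(P)$ and $(D)$ by its cliques and anticliques. Each has a unique optimal solution, although their values may differ.

Let $Q(H)=\{\mathbf x\ge\mathbf 0:\ell(\mathbf x)\le1\}$, and let $S(H)\subseteq Q(H)$ be the convex hull of the incidence vectors of the anticliques. The graph $H$ is *perfect* if every induced subgraph has chromatic number equal to its clique number. This holds if and only if $S(H)=Q(H)$ [Ch].

THEOREM 8. *Fix $k>0$.*

(a) *Theorem 2 holds for every perfect graph.*

(b) *An arbitrary graph satisfies condition (2) of Theorem 2 if and only if it is perfect and bull-free.*

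PROOF. Theorem 1 holds for perfect graphs [MSTW, §6], and §§2–4 make no further use of the orientation. This proves (a).

For (b), it remains to show that condition (2) fails when $H$ is imperfect. We adapt the corresponding argument for entropy in [CKLMS]. Choose a positive vector in $Q(H)\setminus S(H)$, and increase its components within $Q(H)$ until every vertex lies in a tight clique. The resulting vector $\mathbf x$ is still outside $S(H)$, since $S(H)$ is closed downward in the nonnegative orthant.

Let $y_i>0$ be the number of tight cliques containing $i$, and put $w_i=x_i^{k+1}y_i$. Then $\mathbf x$ satisfies the optimality conditions for $(P)$. Since it belongs to no balanced pair, Lemma 3 shows that $(P)$ and $(D)$ have different optimal values. ■

The case $k=0$ of Lemma 6 concerns graph entropy. With $W=\sum_iw_i$, the *entropy* of $H$ under the distribution $\mathbf w/W$ is the minimum of $-W^{-1}\sum_iw_i\log x_i$ over $S(H)$ [CKLMS]. The following result extends the closed-form solution of [KM] from bipartite graphs to all bull-free perfect graphs.

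COROLLARY 9. *Let $H$ be perfect and bull-free, and let $\mathbf w$ be a positive integer vector. The point attaining the entropy is $\mathbf x^T$ for some tree $T$, computed with $k=0$. It is rational and can be found exactly in polynomial time.*

PROOF. Let $\mathbf x\in S(H)=Q(H)$ be the minimizer, and put $y_i=w_i/(Wx_i)$. Then $\sum_i x_iy_i=1$. As in Lemma 3, the optimality conditions over $Q(H)$ make $\mathbf y$ a convex combination of incidence vectors of cliques. So $(\mathbf x,\mathbf y)$ is balanced, and Lemma 6 gives $\mathbf x=\mathbf x^T$.

For $k=0$, every load in $T$ is a positive integer not exceeding $W$. Hence each $x_i$ is a positive fraction with denominator at most $W^n$.

Separation over $Q(H)$ takes polynomial time for perfect graphs. Restricting to points with all components at least $W^{-n}/2$, the ellipsoid method therefore minimizes $-\sum_iw_i\log x_i$ to within $\epsilon=W^{-4n}/9$ in polynomial time [GLS]. The Hessian of this function dominates the identity on $(0,1]^n$. So the point found is within $\sqrt{2\epsilon}<W^{-2n}/2$ of $\mathbf x$, and continued fractions recover each component exactly. ■

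The corollary fails for the bull itself. With equal loads, the minimizer has $x_1=\tfrac12-\tfrac{\sqrt5}{10}$; this is the Wheatstone bridge computation of [AK, §2.1].
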